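# A Short Proof of the Perception-Robustness Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Ohayon, Michaeli and Elad, according to which a deterministic image restoration method can approach perfect perceptual quality and perfect consistency only if its Lipschitz constant diverges. We prove this theorem in a few lines and in its full generality. One triangle inequality bounds the reconstruction error in terms of the Lipschitz constant and the joint perceptual index, and non-invertibility keeps that error away from zero. The argument gives explicit constants and replaces the inverse square root in the original bound by an inverse first power. A toy example shows that this power is optimal.

## 1. Introduction

In most imaging inverse problems, many different images explain the same measurement. A deterministic restoration algorithm has to commit to one of them. If its outputs are nevertheless to reproduce the variety found in the data, it must give very different answers to nearby measurements.

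Let $X$ be a random image, $Y$ its degraded measurement, and $\hat X=f(Y)$ a deterministic estimator. Ohayon, Michaeli and Elad (2024) assess the perceptual quality and the consistency of $\hat X$ together, through the Wasserstein distance $W$ between the joint distributions $p_{X,Y}$ and $p_{\hat X,Y}$. Their main theorem says that, for a non-invertible degradation and $W$ in a bounded range, the Lipschitz constant of $f$ is at least $m_1/\sqrt W-m_2$. They prove it by locating two nearby inputs whose outputs are far apart.

In this paper we show that these inputs need not be located. It is enough to look at the reconstruction error $X-f(Y)$. The distribution $p_{\hat X,Y}$ lives on the graph of $f$, so a small $W$ means that $(X,Y)$ is close to that graph on average. Unless $f$ is steep, the error is then small. But no estimator can make the error arbitrarily small when the degradation is not invertible.

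The inequality behind this argument is familiar in optimal transport and robust optimization (see Section 2.2). Our contributions are these:

1. We give a self-contained proof of the tradeoff (Theorem 4.1) that needs no decomposition of the posterior, no optimal coupling, no tail bound and no duality. It covers all norms and all orders $p$, and assumes neither densities nor moments.
2. The same proof gives a bound of order $1/W$, whose constant is set by the least achievable reconstruction error. We show that this order cannot be improved in general (Proposition 4.2).

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 states and illustrates the result. Sections 5 and 6 contain a summary and the limitations, and the two appendices contain the proofs.

## 2. Motivation and Related Works

### 2.1. The Tradeoff and Its Original Proof

Blau and Michaeli (2018) quantified perceptual quality by a distance between $p_X$ and $p_{\hat X}$. Ohayon et al. (2023) showed that only a posterior sampler can combine perfect perceptual quality with perfect consistency. They also observed that deterministic estimators which come close are sensitive to adversarial attacks. Ohayon et al. (2024) turned this observation into a theorem.

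Their proof (Appendix C of that paper) is the only one we know of. It rests on an auxiliary notion of ill-posedness and three lemmas. Countable exhaustion arguments first produce a set of measurements on which the posterior charges two separated regions, with uniform bounds on the separation and on both masses. Markov's inequality is then applied to an optimal coupling. Two events of small transport cost are projected onto the measurement space, and inclusion-exclusion shows that the projections meet. A common point finally yields two inputs with a large difference quotient. The proof below dispenses with all of these constructions, and keeps only the triangle inequality and the comparison of norms.

### 2.2. Lipschitz Graphs and Wasserstein Distances

The vertical distance from a point to a Lipschitz graph is comparable to its true distance from the graph; see, e.g., Nguyen-Chi et al. (2026, Lemma 3.1). Malamut and Sylvestre (2023, Lemma 3.4 and Proposition 3.5) use this fact in entropic optimal transport, to bound from below the $W_2$ distance between an absolutely continuous plan and a plan carried by such a graph.

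In distributionally robust optimization, the same principle says that a Lipschitz loss changes little under a small Wasserstein perturbation (Kuhn et al., 2019). For inverse problems, van Maarschalkerwaart et al. (2026, Theorem 4.1) bound in this way the worst-case quadratic risk of a Lipschitz reconstruction map over a Wasserstein ball. If the ball is centered at $p_{\hat X,Y}$, where the risk of $f$ vanishes, their argument gives the Euclidean $p=2$ case of our error estimate, with $\sqrt{1+K^2}$ in place of $1+K$.

We therefore claim no novelty for that estimate, which we prove from scratch in one line. What we have not found in the literature is the observation that it yields the whole perception-robustness tradeoff.

## 3. Problem Formulation

We work in the setting of Ohayon et al. (2024). The random vectors $X\in\mathbb R^{n_x}$ and $Y\in\mathbb R^{n_y}$ have an arbitrary joint distribution $p_{X,Y}$, and $p_{X|Y}(\cdot|y)$ denotes the posterior distribution. A deterministic estimator has the form $\hat X=f(Y)$ with $f$ Borel measurable.

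**Definition 3.1.** We call the degradation *invertible* when the posterior $p_{X|Y}(\cdot|y)$ is a point mass for $p_Y$-almost all $y$.

The spaces $\mathbb R^{n_x}$, $\mathbb R^{n_y}$ and $\mathbb R^{n_x+n_y}$ carry arbitrary norms, all written $\|\cdot\|$. Linear maps in finite dimension are bounded, so we may fix $C>0$ such that

$$
\max\{\|x\|,\|y\|\}\le C\,\|(x,y)\|\qquad\text{for all }x,y. \tag{1}
$$

For $\ell_q$ norms we take $C=1$.

### 3.1. Lipschitz Continuity

We write $\mathrm{Lip}(\hat X)$ for the least $K\ge0$ such that

$$
\|f(y_1)-f(y_2)\|\le K\|y_1-y_2\|\qquad\text{for all }y_1,y_2\in\operatorname{supp}p_Y,
$$

and set $\mathrm{Lip}(\hat X)=\infty$ if there is no such $K$.

### 3.2. Joint Perceptual Quality

Fix an order $0<p<\infty$. The *joint perceptual index* of $\hat X$ is

$$
W_p(p_{X,Y},p_{\hat X,Y})=\inf\Big(\mathbb E\,\|(X_1,Y_1)-(X_2,Y_2)\|^p\Big)^{1/p}.
$$

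The infimum runs over all *couplings*, that is, all random quadruples with $(X_1,Y_1)\sim p_{X,Y}$ and $(X_2,Y_2)\sim p_{\hat X,Y}$.

### 3.3. Distortion

The least reconstruction error that a deterministic estimator can achieve is

$$
\Delta_p=\inf_g\big(\mathbb E\,\|X-g(Y)\|^p\big)^{1/p}\in[0,\infty],
$$

where $g$ ranges over all Borel maps $\mathbb R^{n_y}\to\mathbb R^{n_x}$. This number is a property of the restoration task and does not depend on $\hat X$.

## 4. The Perception-Robustness Tradeoff

Inequality (3) below is Theorem 4.1 of Ohayon et al. (2024), with explicit values for its constants. We use the convention $m_1/0=\infty$.

**Theorem 4.1.** *Suppose that the degradation is not invertible. Then $\Delta_p>0$, and every deterministic estimator with $\mathrm{Lip}(\hat X)<\infty$ satisfies*

$$
\Delta_p\le C\,\big(1+\mathrm{Lip}(\hat X)\big)\,W_p(p_{X,Y},p_{\hat X,Y}). \tag{2}
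$$

*Consequently, for each $\gamma>0$, every deterministic estimator with $W_p(p_{X,Y},p_{\hat X,Y})\le\gamma$ satisfies*

$$
\mathrm{Lip}(\hat X)\ge\frac{m_1}{\sqrt{W_p(p_{X,Y},p_{\hat X,Y})}}-m_2, \tag{3}
$$

*where $m_1=\min\{\Delta_p,1\}/(C\sqrt\gamma)>0$ and $m_2=1$.*

*Proof.* The complete argument is in Appendix A. ∎

The minimum in $m_1$ is there only to cover heavy-tailed distributions with $\Delta_p=\infty$. Inequality (2) is the more informative one, as it involves no $\gamma$ and no square root. For Euclidean norms and $p=2$, the number $\Delta_2^2$ is the minimum mean squared error (MMSE). When the MMSE is finite, (2) reads

$$
\mathrm{Lip}(\hat X)\ge\frac{\sqrt{\mathrm{MMSE}}}{W_2(p_{X,Y},p_{\hat X,Y})}-1 .
$$

### 4.1. Toy Example Illustration

**An explicit bound.** Ohayon et al. (2024) experiment with $Y=X+N$, where $X$ and $N$ are independent standard Gaussians, using $p=1$ and the $\ell_1$ norm. The posterior is $\mathcal N(y/2,1/2)$. The mean absolute error is minimized by the posterior median $y/2$, so $\Delta_1=1/\sqrt\pi$. Every deterministic denoiser for this task therefore obeys

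$$
\mathrm{Lip}(\hat X)\ge\frac{1}{\sqrt\pi\;W_1(p_{X,Y},p_{\hat X,Y})}-1 .
$$

**Optimality of the exponent.** The denoisers trained in that experiment lower their index by zigzagging across the posterior. An idealized zigzag, which is also the standard way to approximate a transport plan by a map, attains the order in (2).

**Proposition 4.2.** *Let $(X,Y)$ be uniform on $[0,1]^2$, and use any $\ell_q$ norm. For every integer $n\ge1$ there is a deterministic estimator $\hat X_n$ with $\mathrm{Lip}(\hat X_n)=n$ and $W_p(p_{X,Y},p_{\hat X_n,Y})\le 1/n$.*

*Proof.* The construction is in Appendix B. ∎

This degradation is not invertible. A general bound $\mathrm{Lip}(\hat X)\ge m_1W_p^{-a}-m_2$ with $m_1>0$ and $a>1$ would thus give $n\ge m_1n^a-m_2$ for all large $n$, which is impossible.

## 5. Summary

The perception-robustness tradeoff follows from two facts. A stable deterministic estimator with a small joint perceptual index has a small reconstruction error, and a non-invertible degradation puts a positive floor under that error. Together they give the theorem of Ohayon et al. (2024) with explicit constants and the optimal exponent.

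## 6. Limitations

The gain here is mainly in simplicity and in the meaning of the constant. The exponent $1$ can also be extracted from the original argument, by changing the threshold at which Markov's inequality is applied.

Proposition 4.2 shows optimality only among bounds valid for all non-invertible degradations. A particular distribution may force the Lipschitz constant to grow faster. Like the original theorem, Theorem 4.1 concerns the global Lipschitz constant and does not say at which inputs the instability occurs.

## Appendix A. Proof of Theorem 4.1

**The least error is positive.** Suppose that $\Delta_p=0$, and choose Borel maps $g_n$ with $\mathbb E\|X-g_n(Y)\|^p\le2^{-n}$. The sum $\sum_n\|X-g_n(Y)\|^p$ has finite expectation, so $g_n(Y)\to X$ almost surely. Hence $X=g(Y)$ almost surely, where $g=\lim g_n$ wherever the limit exists and $g=0$ elsewhere. The posterior is then the point mass at $g(y)$ for almost all $y$, contrary to non-invertibility.

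**The error is controlled by the index.** Write $K=\mathrm{Lip}(\hat X)$ and $W=W_p(p_{X,Y},p_{\hat X,Y})$. We may assume $K<\infty$, since otherwise (3) is trivial. In any coupling we have $X_2=f(Y_2)$ and $Y_1,Y_2\in\operatorname{supp}p_Y$ almost surely. The triangle inequality, the Lipschitz bound and (1) therefore give

$$
\|X_1-f(Y_1)\|\le\|X_1-X_2\|+\|f(Y_2)-f(Y_1)\|\le C(1+K)\,\|(X_1,Y_1)-(X_2,Y_2)\| .
$$

Apply $(\mathbb E[(\cdot)^p])^{1/p}$ to both ends. The left side becomes at least $\Delta_p$, because $(X_1,Y_1)\sim p_{X,Y}$. The infimum over couplings yields $\Delta_p\le C(1+K)W$, which is (2) and shows that $W>0$.

If $W\le\gamma$, then $W\le\sqrt{\gamma W}$, so

$$
1+K\ge\frac{\Delta_p}{C\sqrt{\gamma W}}\ge\frac{m_1}{\sqrt W},
$$

which is (3). ∎

## Appendix B. Proof of Proposition 4.2

Let $f_n(y)$ be the distance from $ny$ to the nearest even integer, and put $\hat X_n=f_n(Y)$. The function $f_n$ is continuous and maps each interval $I_j=[j/n,(j+1)/n]$, $0\le j<n$, affinely onto $[0,1]$. Its slopes are $\pm n$, so $\mathrm{Lip}(\hat X_n)=n$.

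Let $J=\lfloor nY\rfloor$, which is uniform on $\{0,\dots,n-1\}$ and independent of $X$. Let $Y'$ be the unique point of $I_J$ with $f_n(Y')=X$. Given $J$, the variable $X$ is uniform on $[0,1]$, so $Y'$ is uniform on $I_J$. Hence $Y'$ is uniform on $[0,1]$, and $(X,Y')=(f_n(Y'),Y')$ has distribution $p_{\hat X_n,Y}$.

The pairs $(X,Y)$ and $(X,Y')$ thus form a coupling. Both $Y$ and $Y'$ lie in $I_J$, so the pairs are at distance $|Y-Y'|\le1/n$ almost surely. Therefore $W_p(p_{X,Y},p_{\hat X_n,Y})\le1/n$. ∎
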